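\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\one}{\bm{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\unsat}{\operatorname{unsat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
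\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Complexity of Global $\epsilon$-Approximation of the\\ Gromov--Wasserstein Distance and Its Relaxed Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of solving the Gromov--Wasserstein (GW) problem to additive error $\epsilon$ on arbitrary $n$-point metric spaces of diameter at most one. The balanced, semi-relaxed and entropy-regularized problems are treated together. First, for every regularization parameter $\eta\in(0,1]$, a sampled Semi-Relaxed Sinkhorn algorithm with restarts comes within $\epsilon$ of the \emph{global} minimum in $n^2(2/(\eta\epsilon))^{O(1/\eta^2)}$ operations, up to a logarithm of the relaxation parameter. For fixed $\eta$ this is linear in the input size and polynomial in $1/\epsilon$, although the problem is nonconvex. Second, bounds on the marginal constraint gap and the GW distance gap turn this into an $\epsilon$-approximation of the GW distance. Third, we prove lower bounds under the randomized Gap Exponential Time Hypothesis. The entropic problem needs time $e^{\Omega(1/\eta^2)}$ already at constant accuracy, and the complexity of the unregularized problem is $n^{\Theta(\log n/\epsilon^2)}$, however much one marginal is relaxed. In particular, GW has no additive polynomial-time approximation scheme, and the exponent of the 1996 Arora--Frieze--Kaplan algorithm for quadratic assignment is optimal in both $n$ and $\epsilon$.
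\end{abstract}

\section{Introduction}

The optimal transport (OT) problem owes much of its use in machine learning to the {\it Sinkhorn algorithm} \cite{Cuturi}. For bounded costs, the algorithm returns a transport matrix within $\epsilon$ of the optimum in $\tilde{O}(n^2/\epsilon^2)$ operations \cite{ANR,DGK}. It extends to {\it relaxed} formulations, in which marginal constraints are replaced by penalties \cite{CPSV,Le}. For the Semi-Relaxed Sinkhorn (SR--Sinkhorn) algorithm, Fukunaga and Kasai \cite{FK} bound the functional value gap, the marginal constraint gap and the gap to the OT distance. When two distributions live on different spaces, as graphs and shapes do, OT is replaced by the {\it Gromov--Wasserstein} (GW) problem \cite{Memoli}. This problem also has entropic \cite{PCS,SPKS} and relaxed \cite{SVP,VC} variants, and the standard solver calls the Sinkhorn algorithm repeatedly. However, the objective is a nonconvex quadratic, so a stationary point need not be close to optimal.

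This paper takes up the problem with which \cite{FK} concludes: to obtain an $\epsilon$-approximation of the GW distance from its relaxed variants. Two questions are involved. The first is whether the regularized problems that are solved in practice can be solved globally and efficiently. The second is how fast the GW distance itself can be approximated, by this route or any other. We answer both, with no assumption on the geometry of the spaces.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item[(i)] {\bf global convergence analysis of the functional value gap:} For squared Euclidean distances, Rioux et al.\ \cite{RGK} prove global convergence for entropic GW when the regularization is strong enough to give convexity, and convergence to stationary points otherwise. Ryner et al.\ \cite{RKK} solve GW globally for point clouds of low dimension. We analyze a method that draws one pair from the current transport matrix, adds it to a running cost estimate, and calls SR--Sinkhorn. It reaches the global minimum within $\epsilon$ with probability at least $(\eta\epsilon/2)^{O(1/\eta^2)}$, independently of $n$, the spaces, the marginals and the relaxation parameter (Theorem~\ref{thm:global}). To our knowledge, this gives the first fully polynomial additive approximation scheme for entropic GW on general spaces at every fixed $\eta$.

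\item[(ii)] {\bf convergence analysis of the marginal constraint and GW distance gaps:} Arora, Frieze and Kaplan \cite{AFK} approximate quadratic assignment additively in time $n^{O(\log n/\epsilon^2)}$. We show that rounding the output of (i) approximates the GW distance in this time, up to a logarithmic factor in the exponent (Theorem~\ref{thm:gaps}). An adaptation of their argument removes that factor and covers all the relaxed variants (Proposition~\ref{prop:afk}).

\item[(iii)] {\bf matching lower bounds:} Computing the GW distance exactly is NP-hard \cite{BGP,Soh}, and Breitung et al.\ \cite{BGP} ask whether inapproximability can be shown. Quasi-polynomial lower bounds are known for free games and dense constraint satisfaction \cite{AIM,MR}. Those problems allow arbitrary payoffs and impose no marginal constraints, and the exponent in \cite{AIM} grows as $1/\epsilon$. We prove under Gap-ETH that GW and its semi-relaxed variants need time $n^{\Omega(\log n/\epsilon^2)}$, and that the entropic variants need time $e^{\Omega(1/\eta^2)}$ (Theorem~\ref{thm:lower}). Both exponents are optimal up to constant factors. The first bound also holds for quadratic assignment and for the edit distance between unweighted graphs.
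\end{itemize}

{\bf Section 2} introduces the problems and the complexity hypotheses. {\bf Section 3} describes the algorithm, and {\bf Section 4} contains the main results. The lemmas are proved in the supplementary material.

\section{Preliminaries}

Vectors and matrices are written in bold, $\one$ is the all-ones vector, and $[n]=\{1,\dots,n\}$ with $n\ge2$. Inner products, norms, inequalities, quotients, $\exp$ and $\log$ are taken entrywise. A {\it probability matrix} is a nonnegative $n\times n$ matrix whose entries sum to one. We regard it as a distribution on pairs $z=(i,j)$. For probability distributions, $\KL(\bm x,\bm y)=\sum_i x_i\log(x_i/y_i)$. We use Pinsker's inequality $\|\bm x-\bm y\|_1^2\le2\KL(\bm x,\bm y)$ and the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
\ip{\bm g}{\bm x}\le \KL(\bm x,\bm y)+\log\ip{\bm y}{e^{\bm g}} .
\end{equation}
Operation counts treat arithmetic, $\exp$, $\log$ and the drawing of a uniform random number as unit-cost.

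\subsection{Gromov--Wasserstein problem}

Let $\mat A,\mat B\in[0,1]^{n\times n}$ be the distance matrices of two spaces, and let $\va,\vb$ be positive probability vectors. Define
\[
L_{(i,j),(i',j')}=(A_{ii'}-B_{jj'})^2,\qquad (L\T)_z=\sum_{z'}L_{z,z'}T_{z'},\qquad \cE(\T)=\ip{\T}{L\T}.
\]
With $\cU(\va,\vb)=\{\T\ge0:\T\one=\va,\ \T^\top\one=\vb\}$, we call
\[
\GW=\min_{\T\in\cU(\va,\vb)}\cE(\T)
\]
the {\it GW distance}. The metric of \cite{Memoli} is a constant multiple of its square root.

Our upper bounds use only that $L$ is symmetric with entries in $[0,1]$. They therefore cover other bounded losses, and linear terms as well. For probability matrices $\T,\T'$ we have
\begin{equation}\label{eq:basic}
|\cE(\T)-\cE(\T')|\le\|\T-\T'\|_1,\qquad
|\cE(\T-\T')|\le\tfrac12\|\T-\T'\|_1^2\le\KL(\T,\T').
\end{equation}
Indeed, the entries of $\T-\T'$ sum to zero. We may thus subtract $1$ from the entries of $L(\T+\T')$ in the first estimate, and $1/2$ from the entries of $L$ in the second.

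\subsection{Relaxed and entropy-regularized variants}

For $\tau\in[0,\infty]$ and $\eta\in[0,1]$, put
\[
\Psi(\T)=\tau\KL(\T\one,\va)+\eta\KL(\T,\va\vb^\top),
\]
and consider
\begin{equation}\label{eq:main}
F^*_{\tau,\eta}=\min_{\T\ge0,\ \T^\top\one=\vb}\bigl\{F(\T):=\cE(\T)+\Psi(\T)\bigr\}.
\end{equation}
The value $\tau=\infty$ stands for the constraint $\T\one=\va$. A matrix is {\it feasible} if it satisfies the constraints of \eqref{eq:main}, including this one when $\tau=\infty$. We set $\bar\tau=\tau$ for finite $\tau$, and $\bar\tau=0$ for $\tau=\infty$. Throughout, $\T^*$ is a global minimizer of \eqref{eq:main}.

Thus $F^*_{\infty,0}=\GW$, the value $F^*_{\infty,\eta}$ is entropic GW \cite{PCS,RGK}, and $F^*_{0,0}$ is semi-relaxed GW \cite{VC}. Intermediate values of $\tau$ give the marginal penalty used in \cite{FK}. For $\eta\ge1$ the problem is convex by \eqref{eq:basic}, which is why we stop at $\eta=1$.

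\subsection{Complexity hypotheses}

Both hypotheses refer to randomized algorithms with bounded error. The {\it Exponential Time Hypothesis} (ETH) \cite{IPZ} states that, for some $c>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$. Call a formula {\it $\gamma$-unsatisfiable} if every assignment violates at least a fraction $\gamma$ of its clauses. {\it Gap-ETH} \cite{Dinur16,MR} states that, for some $c,\gamma>0$, satisfiable formulas cannot be distinguished from $\gamma$-unsatisfiable ones in time $O(2^{cm})$. By the quasi-linear PCP theorem \cite{Dinur07}, ETH implies the latter statement with $2^{m/(\log m)^{O(1)}}$ in place of $2^{cm}$.

\section{Sampled SR--Sinkhorn algorithm}

Let $\eta>0$. For a cost matrix $\mat C\in[0,2]^{n\times n}$, let $\cS(\mat C)$ be the unique feasible minimizer of $\ip{\mat C}{\T}+\Psi(\T)$. This is an entropic semi-relaxed OT problem, and SR--Sinkhorn \cite{CPSV,Le,FK} solves it. The iteration is recalled in Section~\ref{app:inner}. We call a feasible matrix $\mat P$ {\it $\delta$-accurate for $\mat C$} if
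\[
\|\log(\mat P/\cS(\mat C))\|_\infty\le\delta .
\]
This is the measure of accuracy on which the analysis of \cite{FK} is built.

\begin{algorithm}[h]
\caption{Sampled SR--Sinkhorn}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mat A,\mat B,\va,\vb,\tau,\eta$, number of steps $K$, inner accuracy $\delta$
\STATE $\mat P^{(0)}=\va\vb^\top$, $\mat C^{(0)}=\mat 0$
\FOR{$t=1,\dots,K$}
\STATE draw one pair $z_t=(i_t,j_t)$ from $\mat P^{(t-1)}$
\STATE $C^{(t)}_{ij}=\frac{t-1}{t}C^{(t-1)}_{ij}+\frac2t(A_{ii_t}-B_{jj_t})^2$ for all $i,j$
\STATE compute by SR--Sinkhorn a matrix $\mat P^{(t)}$ that is $\delta$-accurate for $\mat C^{(t)}$
\ENDFOR
\RETURN $\mat P^{(K)}$
\end{algorithmic}
\end{algorithm}

The standard entropic GW solver \cite{PCS} iterates $\T\mapsto\cS(2L\T)$. Algorithm~\ref{alg} replaces the argument $\T$ by the empirical distribution of all pairs drawn so far, since $\mat C^{(t)}=\frac2t\sum_{s\le t}L_{\cdot,z_s}$. Estimating the GW cost matrix from sampled pairs is due to Kerdoncuff et al.\ \cite{KES}, who use it to make iterations cheaper and who study convergence to stationary points. Responding to the whole empirical history is the idea of stochastic fictitious play \cite{FudKreps}. In our analysis, the sampling noise is what allows the method to find the global minimum.

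\section{Main results}

{\bf Section \ref{sec:value}} proves the global guarantee for Algorithm~\ref{alg}. {\bf Section \ref{sec:gaps}} passes from the relaxed problem to the GW distance. {\bf Section \ref{sec:lower}} proves the lower bounds. The following notions are the GW counterparts of those in \cite{FK}.

\begin{definition}[gaps and $\epsilon$-approximation]
Let $\T$ be feasible. Its {\it functional value gap} is $F(\T)-F^*_{\tau,\eta}$, and $\T$ is an {\it $\epsilon$-approximation} if this gap is at most $\epsilon$. Its {\it marginal constraint gap} is $\|\T\one-\va\|_1$. Its {\it GW distance gap} is $\cE(\mat Y)-\GW$, where $\mat Y\in\cU(\va,\vb)$ is the rounding of $\T$ by \cite[Algorithm 2]{ANR}.
\end{definition}

\subsection{Global convergence analysis of the functional value gap}\label{sec:value}

\begin{theorem}[global $\epsilon$-approximation]\label{thm:global}
Let $\tau\in[0,\infty]$ and $\eta,\epsilon\in(0,1]$. Run Algorithm~\ref{alg} with
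\[
K=\Bigl\lceil\frac{10}{\eta^2\epsilon}\Bigr\rceil,\qquad \delta=\frac1{(5+\bar\tau)K}.
\]
Then $F(\mat P^{(K)})\le F^*_{\tau,\eta}+\epsilon$ with probability at least $p_0=(e^7K)^{-1/\eta^2}$.
\end{theorem}

\begin{corollary}[total complexity]\label{cor:total}
Independent restarts of Algorithm~\ref{alg} give an $\epsilon$-approximation of \eqref{eq:main}, with probability at least $0.9$, in
\[
n^2\Bigl(\frac{2}{\eta\epsilon}\Bigr)^{O(1/\eta^2)}\log(2+\bar\tau)
\]
operations. The implied constant is absolute.
\end{corollary}

The proof compares the algorithm with an imaginary run in which all pairs are drawn independently from $\T^*$. The imaginary run succeeds with probability at least $1/2$, and we show that the two runs are close in relative entropy. Three lemmas are needed. They are proved in Sections~\ref{app:inner} and~\ref{app:value}.

\begin{lemma}\label{lem:inner}
Let $\mat C\in[0,2]^{n\times n}$ and $\delta\in(0,1]$. For every $\tau\in[0,\infty]$, a $\delta$-accurate matrix is computed deterministically in $n^2e^{O(1/\eta)}\log(2/\delta)$ operations. Every $\delta$-accurate $\mat P$ satisfies $F(\mat P)\le F(\cS(\mat C))+(5+\bar\tau)\delta$.
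\end{lemma}

\begin{lemma}\label{lem:noise}
Let $z_1,\dots,z_t$ be independent samples from $\T^*$, and let $\mat S_t=\cS\bigl(\frac2t\sum_{s\le t}L_{\cdot,z_s}\bigr)$. Then
\[
\EE\,\KL(\T^*,\mat S_t)\le\frac1{2\eta^2t},\qquad
\EE\,F(\mat S_t)-F^*_{\tau,\eta}\le\frac5{2\eta^2t}.
\]
\end{lemma}

\begin{lemma}\label{lem:change}
If $\PP,\QQ$ are distributions on a finite set and $\QQ(\Omega)\ge1/2$, then $\PP(\Omega)\ge\frac14e^{-2\KL(\QQ,\PP)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The matrices $\mat P^{(t)}$ and $\mat S_t=\cS(\mat C^{(t)})$ are deterministic functions of $z_1,\dots,z_t$. Let $\PP$ be the law of $(z_1,\dots,z_K)$ in Algorithm~\ref{alg}, and let $\QQ=(\T^*)^{\otimes K}$. Consider the event
\[
\Omega=\{F(\mat S_K)-F^*_{\tau,\eta}\le\epsilon/2\}.
\]
On $\Omega$, Lemma~\ref{lem:inner} gives $F(\mat P^{(K)})-F^*_{\tau,\eta}\le\epsilon/2+1/K\le\epsilon$. Under $\QQ$, the nonnegative variable $F(\mat S_K)-F^*_{\tau,\eta}$ has mean at most $\epsilon/4$ by Lemma~\ref{lem:noise}. Hence $\QQ(\Omega)\ge1/2$ by Markov's inequality.

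Next, the chain rule for relative entropy gives
\[
\KL(\QQ,\PP)=\sum_{t=0}^{K-1}\EE_\QQ\,\KL(\T^*,\mat P^{(t)}).
\]
The term $t=0$ is at most $1/\eta$, because
\begin{equation}\label{eq:info}
\eta\KL(\T^*,\va\vb^\top)\le F(\T^*)\le F(\va\vb^\top)\le1 .
\end{equation}
For $t\ge1$, $\delta$-accuracy gives $\KL(\T^*,\mat P^{(t)})\le\KL(\T^*,\mat S_t)+\delta$. By Lemma~\ref{lem:noise} and $K\delta\le1$,
\[
\KL(\QQ,\PP)\le\frac1\eta+\frac{1+\log K}{2\eta^2}+1 .
\]
Since $\eta\le1$, it follows that $2\KL(\QQ,\PP)+\log4\le(7+\log K)/\eta^2$. Lemma~\ref{lem:change} now yields $\PP(\Omega)\ge p_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Perform $N=\lceil3/p_0\rceil$ runs. All of them fail with probability at most $e^{-3}$. For each output $\mat P$, compute $\Psi(\mat P)$ in $O(n^2)$ operations. Estimate $\cE(\mat P)$ by averaging $L_{z,z'}$ over $\lceil\log(40N)/(2\epsilon^2)\rceil$ independent samples from $\mat P\otimes\mat P$. By Hoeffding's inequality, all $N$ estimates have error at most $\epsilon$ with probability at least $0.95$. So, with probability at least $0.9$, the output with the smallest estimated objective is a $3\epsilon$-approximation. Each run makes $K$ calls to the routine of Lemma~\ref{lem:inner}. Replacing $\epsilon$ by $\epsilon/3$ gives the claim.
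\end{proof}

\begin{remark}
Drawing each pair from the current iterate is what gives polynomial dependence on $1/\epsilon$. With a fixed sampling distribution, $\KL(\QQ,\PP)$ is linear in $K$. In Algorithm~\ref{alg}, the $t$-th sample contributes only $O(1/(\eta^2t))$, so the total is logarithmic in $K$.
\end{remark}

\subsection{Convergence analysis of the marginal constraint and GW distance gaps}\label{sec:gaps}

\begin{theorem}[marginal constraint gap and GW distance gap]\label{thm:gaps}
Let $0<\tau<\infty$, let $\T$ be an $\epsilon$-approximation of \eqref{eq:main}, and put $\epsilon'=\epsilon+\eta\log n$. Then
\[
\|\T\one-\va\|_1\le\frac4\tau+\sqrt{\frac{2\epsilon'}\tau},\qquad
\cE(\mat Y)-\GW\le\epsilon'+\frac2\tau .
\]
In particular, for $\epsilon_d\in(0,1]$, take $\tau=6/\epsilon_d$, $\eta=\epsilon_d/(3\log n)$ and $\epsilon=\epsilon_d/3$. With probability at least $0.9$, the method of Corollary~\ref{cor:total} then attains marginal constraint gap at most $2\epsilon_d$ and GW distance gap at most $\epsilon_d$. Its number of operations is
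\[
\exp\Bigl(O\Bigl(\frac{\log^2n}{\epsilon_d^2}\,\log\frac{3\log n}{\epsilon_d}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Every $\T'\in\cU(\va,\vb)$ has $T'_{ij}\le a_i$, so $\KL(\T',\va\vb^\top)\le\sum_jb_j\log(1/b_j)\le\log n$. Therefore $F(\T)\le\GW+\epsilon'$. With $r=\|\T\one-\va\|_1$, Pinsker's inequality gives $\cE(\T)+\tau r^2/2\le\GW+\epsilon'$.

By \cite[Lemma 7]{ANR}, rounding takes $O(n^2)$ operations and moves a matrix, in $\ell_1$, by at most twice the sum of its two $\ell_1$ marginal errors. Here this means $\|\mat Y-\T\|_1\le2r$. Using \eqref{eq:basic},
\[
0\le\cE(\mat Y)-\GW\le\epsilon'+2r-\frac{\tau r^2}2 .
\]
The right-hand side is at most $\epsilon'+2/\tau$, and its nonnegativity gives the bound on $r$. The last claims follow by substitution.
\end{proof}

The extra logarithm in the exponent disappears if general convex programs are allowed as subproblems. The next statement adapts the sampling argument of \cite{AFK}. We include it because the lower bounds match it exactly.

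\begin{proposition}\label{prop:afk}
Let $\tau\in[0,\infty]$, $\eta\in[0,1]$, $\epsilon\in(0,1]$ and $H=\min\{1/\eta,\,2\log n\}$. For rational data, an $\epsilon$-approximation of \eqref{eq:main} can be found with probability at least $0.9$ in time $\exp(O(H^2/\epsilon^2))$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
Let $\mat R=\va\vb^\top$ if $H=1/\eta$, and let $\mat R$ be uniform otherwise. In both cases $\KL(\T^*,\mat R)\le H$, by \eqref{eq:info} in the first. Put $\lambda=8H/\epsilon$ and $K=\lceil8H/\epsilon^2\rceil$. Draw $z_1,\dots,z_K$ independently from $\mat R$, and set $\mat G=\frac1K\sum_sL_{\cdot,z_s}$. The function
\[
\Phi(\T)=\ip{\mat G}{\T}+\Psi(\T)+\frac1\lambda\KL(\T,\mat R)+\frac1\lambda\log\ip{\mat R}{e^{\lambda(L\T-\mat G)}}
\]
is convex, and $\Phi\ge F$ by \eqref{eq:gibbs}. Minimize it over the feasible polytope to error $\epsilon/2$, which the ellipsoid method does in polynomial time. The result is an $\epsilon$-approximation on the event $\Omega=\{\Phi(\T^*)\le F(\T^*)+\epsilon/2\}$.

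If the samples were drawn from $\T^*$, then $\EE\mat G=L\T^*$. Jensen's inequality and Hoeffding's lemma would give
\[
\EE\,\Phi(\T^*)-F(\T^*)\le\frac H\lambda+\frac\lambda{8K}\le\frac\epsilon4,
\]
and $\Omega$ would have probability at least $1/2$. By Lemma~\ref{lem:change}, its actual probability is at least $\frac14e^{-2KH}$. Repeat $\lceil12e^{2KH}\rceil$ times and keep the output with the least value of $F$.
\end{proof}

\subsection{Lower bounds on the complexity}\label{sec:lower}

A {\it graph instance} has uniform $\va,\vb$, and symmetric matrices $\mat A,\mat B$ with zero diagonal and all other entries in $\{1/2,1\}$. Such matrices are always metrics. The lower bounds concern estimation of the optimal value, so they also apply to finding an $\epsilon$-approximation.

\begin{theorem}[optimality of the exponents]\label{thm:lower}
Assume Gap-ETH. There are $\epsilon_0,c>0$ such that the following hold for every $\tau\in[0,\infty]$, even on graph instances and for randomized algorithms.
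\begin{itemize}
\item[(a)] For each fixed $\epsilon\in(0,\epsilon_0]$, the value $F^*_{\tau,0}$ cannot be estimated within $\epsilon$ in time $O(n^{c\log n/\epsilon^2})$. The same holds for $\epsilon=n^{-\beta}$ with any rational $\beta\in(0,1/2)$, with $c$ depending on $\beta$.
\item[(b)] No algorithm, given $\eta$ as input, estimates $F^*_{\tau,\eta}$ within $\epsilon_0$ in time $e^{c/\eta^2}n^{O(1)}$.
\end{itemize}
Under ETH alone, there are $\epsilon_0,\kappa>0$ such that $F^*_{\tau,0}$ cannot be estimated within $\epsilon_0$ in time $n^{\log n/(\log\log n)^\kappa}$.
\end{theorem}

The reduction passes through systems of parity equations with a block structure.

\begin{definition}[block system]
An {\it $(M,k)$-block system} has variables $x_{p,\alpha}\in\{\pm1\}$, indexed by a block $p\in[M]$ and a position $\alpha\in[k]$. It has a set $\Gamma$ of unordered pairs of distinct blocks. For each $\{p,q\}\in\Gamma$ it has exactly one equation
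\[
x_{p,\alpha(p,q)}\,x_{q,\alpha(q,p)}=s_{pq},\qquad s_{pq}=s_{qp}\in\{\pm1\}.
\]
We write $\unsat$ for the least number of equations violated by an assignment. The system is {\it padded} if $M\ge100k$ and each block belongs to at most $M/20$ pairs of $\Gamma$.
\end{definition}

The next two lemmas are unconditional, and are proved in Section~\ref{app:lower}. The first packs $k^2D$ clauses into $O(kD)$ blocks, with a gap of order $M^2/\sqrt D$. The second realizes a block system exactly as a GW problem.

\begin{lemma}\label{lem:block}
For each $\gamma_0\in(0,1)$ there are positive integers $c_1,k_0$ and a number $c_2\in(0,1)$ with the following property. Let $k\ge k_0$ and $D\ge1$ be integers, and consider a 3-CNF formula with $m\le k^2D$ clauses. In randomized time polynomial in $kD$, one can construct a number $\theta$ and a padded $(M,k)$-block system with $M=c_1kD$. With probability at least $0.95$,
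\[
\frac{\unsat}{8M^2}\le\theta\ \text{ if the formula is satisfiable},\qquad
\frac{\unsat}{8M^2}\ge\theta+\frac{c_2}{\sqrt D}\ \text{ if it is $\gamma_0$-unsatisfiable}.
\]
\end{lemma}

\begin{lemma}\label{lem:graph}
Consider a padded $(M,k)$-block system with $M$ larger than an absolute constant. In randomized time polynomial in $n=M2^k$, one can construct a graph instance on $n$ points such that, with probability at least $0.95$,
\[
F^*_{\tau,0}=\frac{\unsat}{8M^2}\qquad\text{for all }\tau\in[0,\infty],
\]
and this value is attained by $1/n$ times a permutation matrix.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply the two lemmas with the gap $\gamma_0$ of Gap-ETH. A formula with $m\le k^2D$ clauses becomes a graph instance with $n=c_1kD2^k$ points. With probability at least $0.9$, an estimate of $F^*_{\tau,0}$ within $c_2/(4\sqrt D)$ decides whether the formula is satisfiable or $\gamma_0$-unsatisfiable. The failure probability of the estimator can be made at most $0.1$ by taking a median of repetitions. Put $\epsilon_0=c_2/4$. In each case below $n=2^{O(\sqrt m)}$, so polynomial factors in $n$ are negligible.

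(a) For fixed $\epsilon\le\epsilon_0$, take $D=\lfloor\epsilon_0^2/\epsilon^2\rfloor$ and $k=\lceil\sqrt{m/D}\rceil$. Then $\epsilon\le c_2/(4\sqrt D)$. For large $m$ we have $k\ge k_0$, $\log n\le k$ and $k^2D\le4m$. Consequently
\[
\frac{\log^2n}{\epsilon^2}\le\frac{2k^2D}{\epsilon_0^2}\le\frac{8m}{\epsilon_0^2}.
\]
A running time $O(n^{c\log n/\epsilon^2})=O(e^{8cm/\epsilon_0^2})$ contradicts Gap-ETH when $c$ is small. This choice of $c$ does not depend on $\epsilon$.

For $\epsilon=n^{-\beta}$, let $D_k$ be the largest integer $D\ge0$ with $D\le\epsilon_0^2(c_1kD2^k)^{2\beta}$. Then $D_k=\Theta((k2^k)^{2\beta/(1-2\beta)})$, where constants now depend on $\beta$. Take the least $k\ge k_0$ with $k^2D_k\ge m$, and take $D=D_k$. We obtain $\epsilon\le\epsilon_0/\sqrt D$, $\epsilon^{-2}=O(D)$, $\log n=O(k)$ and $k^2D=O(m)$. Again $\log^2n/\epsilon^2=O(m)$.

(b) Take $D=1$, $k=\lceil\sqrt m\rceil$ and $\eta=1/\lceil\log n/\epsilon_0\rceil$. The permutation plan of Lemma~\ref{lem:graph} has relative entropy $\log n$ with respect to $\va\vb^\top$. Hence $F^*_{\tau,0}\le F^*_{\tau,\eta}\le F^*_{\tau,0}+\epsilon_0$. An estimate within $\epsilon_0$ is at most $\theta+2\epsilon_0$ in the satisfiable case, and at least $\theta+3\epsilon_0$ in the other case. Since $1/\eta^2=O(m)$, the claim follows.

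Under ETH, use the consequence stated in Section 2.3, again with $D=1$ and $k=\lceil\sqrt m\rceil$. Then $\log^2n=\Theta(m)$ and $\log\log n=\Theta(\log m)$, which gives the last claim.
\end{proof}

\begin{remark}
Proposition~\ref{prop:afk} and Theorem~\ref{thm:lower} give the complexity $n^{\Theta(\log n/\epsilon^2)}$ for $\eta=0$. They also show that $e^{\Theta(1/\eta^2)}$ is the right dependence on $\eta$ at small constant accuracy. The exponent in Corollary~\ref{cor:total} is thus optimal up to the factor $\log(2/(\eta\epsilon))$. None of these exponents depends on $\tau$: entropy regularization makes GW easier in the worst case, whereas relaxing one marginal does not.
\end{remark}

\begin{remark}
In a graph instance, join two points by an edge when their distance is $1/2$. A bijection that mismatches $N$ unordered pairs has $\cE=N/(8n^2)$. By Lemma~\ref{lem:graph}, the edit distance between the two graphs constructed there is $8n^2\GW$. Part (a) therefore applies to approximating graph edit distance, a special case of quadratic assignment, within $\epsilon n^2$. This matches the exponent of \cite{AFK}.
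\end{remark}

\section{Conclusion}

The entropic GW problem and its semi-relaxed variants can be solved globally, on arbitrary bounded spaces, by a sampled SR--Sinkhorn algorithm. For fixed $\eta$, the cost is linear in the input size and polynomial in $1/\epsilon$. Letting $\eta$ decrease gives an $\epsilon$-approximation of the GW distance in quasi-polynomial time. Under Gap-ETH, the optimal complexity for that task is $n^{\Theta(\log n/\epsilon^2)}$. These are worst-case statements. The guaranteed number of restarts is very large for small $\eta$, and we have not evaluated the algorithm numerically. It remains open whether, for fixed $\eta$, the dependence on $1/\epsilon$ can be made polylogarithmic.

\begin{thebibliography}{99}\small
\bibitem{AIM} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. CCC, 2014.
\bibitem{ANR} J.~Altschuler, J.~Niles-Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
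\bibitem{AFK} S.~Arora, A.~Frieze and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. FOCS, 1996; \emph{Math.\ Program.} 92, 2002.
\bibitem{BGP} J.~Breitung, T.~Gervens and J.~P\"orzgen. Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein. arXiv:2610.16926, 2026.
\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math.\ Comp.} 87, 2018.
\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NeurIPS, 2013.
\bibitem{Dinur07} I.~Dinur. The PCP theorem by gap amplification. \emph{J.~ACM} 54, 2007.
\bibitem{Dinur16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
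\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{FudKreps} D.~Fudenberg and D.~Kreps. Learning mixed equilibria. \emph{Games Econom.\ Behav.} 5, 1993.
\bibitem{FK} T.~Fukunaga and H.~Kasai. On the convergence of semi-relaxed Sinkhorn with marginal constraint and OT distance gaps. arXiv:2205.13846, 2022.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J.~Comput.\ Syst.\ Sci.} 63, 2001.
\bibitem{KES} T.~Kerdoncuff, R.~Emonet and M.~Sebban. Sampled Gromov Wasserstein. \emph{Machine Learning} 110, 2021.
\bibitem{Le} K.~Le, H.~Nguyen, Q.~Nguyen, T.~Pham, H.~Bui and N.~Ho. On robust optimal transport: Computational complexity and barycenter computation. NeurIPS, 2021.
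\bibitem{MR} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
\bibitem{Memoli} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found.\ Comput.\ Math.} 11, 2011.
\bibitem{OWWZ} R.~O'Donnell, J.~Wright, C.~Wu and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J.~Comput.\ Syst.\ Sci.} 43, 1991.
\bibitem{PCS} G.~Peyr\'e, M.~Cuturi and J.~Solomon. Gromov--Wasserstein averaging of kernel and distance matrices. ICML, 2016.
\bibitem{RGK} G.~Rioux, Z.~Goldfeld and K.~Kato. Entropic Gromov--Wasserstein distances: Stability and algorithms. \emph{J.~Mach.\ Learn.\ Res.} 25, 2024.
\bibitem{RKK} M.~Ryner, J.~Kronqvist and J.~Karlsson. Globally solving the Gromov--Wasserstein problem for point clouds in low dimensional Euclidean spaces. NeurIPS, 2023.
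\bibitem{SVP} T.~S\'ejourn\'e, F.-X.~Vialard and G.~Peyr\'e. The unbalanced Gromov Wasserstein distance: Conic formulation and relaxation. NeurIPS, 2021.
\bibitem{Soh} Y.~S.~Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov--Wasserstein problem. arXiv:2611.00479, 2026.
\bibitem{SPKS} J.~Solomon, G.~Peyr\'e, V.~Kim and S.~Sra. Entropic metric alignment for correspondence problems. \emph{ACM Trans.\ Graph.} 35, 2016.
\bibitem{VC} C.~Vincent-Cuaz, R.~Flamary, M.~Corneli, T.~Vayer and N.~Courty. Semi-relaxed Gromov--Wasserstein divergence and applications on graphs. ICLR, 2022.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\bf\Large Supplementary}\end{center}

{\bf Section A} treats the inner SR--Sinkhorn iteration. {\bf Section B} proves the remaining lemmas behind Theorem~\ref{thm:global}. {\bf Section C} gives the two reductions behind Theorem~\ref{thm:lower}.

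\section{The inner SR--Sinkhorn iteration}\label{app:inner}

\subsection{Optimality conditions}

Fix $\mat C\in[0,2]^{n\times n}$ and $\eta\in(0,1]$, and write $\mat S=\cS(\mat C)$. The entropy term makes $\mat S$ strictly positive. The gradient of the objective at $\mat S$ is therefore orthogonal to $\T-\mat S$ for every feasible $\T$. Expanding the relative entropies around $\mat S$ gives
\begin{equation}\label{eq:three}
\ip{\mat C}{\T-\mat S}+\Psi(\T)-\Psi(\mat S)=\eta\KL(\T,\mat S)+\bar\tau\KL(\T\one,\mat S\one).
\end{equation}
Let $\omega=\tau/(\tau+\eta)$, with $\omega=1$ for $\tau=\infty$. Define
\[
V(\bm u)_j=-\log\sum_ia_ie^{u_i-C_{ij}/\eta},\qquad
U(\bm v)_i=-\omega\log\sum_jb_je^{v_j-C_{ij}/\eta},
\]
and
\begin{equation}\label{eq:plan}
\T(\bm u)_{ij}=a_ib_j\,\frac{e^{u_i-C_{ij}/\eta}}{\sum_la_le^{u_l-C_{lj}/\eta}}.
\end{equation}
The Lagrange conditions say that $\mat S=\T(\bm u^\circ)$ for some $\bm u^\circ$ with $\bm u^\circ=U(V(\bm u^\circ))$. SR--Sinkhorn is the iteration $\bm u^{(l+1)}=U(V(\bm u^{(l)}))$, started from $\bm u^{(0)}=\bm0$. Each iteration costs $O(n^2)$ operations.

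\subsection{Proof of Lemma~\ref{lem:inner}}

We use the classical contraction argument for positive kernels. Let $\osc\bm u=\max_iu_i-\min_iu_i$. The formula for $U$ gives $\osc\bm u^\circ\le2/\eta$. From \eqref{eq:plan} we then read off
\[
\mat S\ge e^{-4/\eta}\va\vb^\top,\qquad \|\log(\T(\bm u)/\mat S)\|_\infty\le\osc(\bm u-\bm u^\circ).
\]

The Jacobian of $-V$ at $\bm u$ is a stochastic matrix. Each of its rows dominates $e^{-2/\eta}$ times the probability vector proportional to $(a_ie^{u_i})_i$. Hence it contracts $\osc$ by the factor $1-e^{-2/\eta}$. The Jacobian of $-U$ is $\omega$ times a stochastic matrix, so it does not increase $\osc$. Integration along segments gives
\[
\osc(\bm u^{(l)}-\bm u^\circ)\le\frac2\eta\exp(-le^{-2/\eta}).
\]
After $l=\lceil e^{2/\eta}(4/\eta+\log(4/(\eta\delta)))\rceil$ iterations, this is at most $\delta'=\delta e^{-4/\eta}/2$. Put $\T=\T(\bm u^{(l)})$, whose column sums are $\vb$. For finite $\tau$, return $\mat P=\T$.

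For $\tau=\infty$, return
\[
\mat P=e^{-\delta'}\T+(\va-e^{-\delta'}\T\one)\vb^\top .
\]
In this case $\mat S\one=\va$, so $\bm0\le\va-e^{-\delta'}\T\one\le2\delta'\va$. It follows that $\mat P\in\cU(\va,\vb)$ and
\[
e^{-2\delta'}\mat S\le\mat P\le\mat S+2\delta'\va\vb^\top\le(1+\delta)\mat S .
\]
In both cases $\mat P$ is $\delta$-accurate.

Finally, any $\delta$-accurate $\mat P$ satisfies $\|\mat P-\mat S\|_1\le2(1-e^{-\delta})\le2\delta$. Both $\KL(\mat P,\mat S)$ and $\KL(\mat P\one,\mat S\one)$ are at most $\delta$. Since $\mat C$ has entries in $[0,2]$, we have $|\ip{\mat C}{\mat P-\mat S}|\le2\delta$. By \eqref{eq:basic} and \eqref{eq:three}, $F(\mat P)-F(\mat S)\le(4+\eta+\bar\tau)\delta$. \qed

\section{Theoretical results about the functional value gap}\label{app:value}

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $\mat C^*=2L\T^*$. For feasible $\T$ and small $s>0$, optimality of $\T^*$ and convexity of $\Psi$ give
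\[
0\le F(\T^*+s(\T-\T^*))-F(\T^*)\le s\bigl[\ip{\mat C^*}{\T-\T^*}+\Psi(\T)-\Psi(\T^*)\bigr]+O(s^2).
\]
Hence $\T^*=\cS(\mat C^*)$.

Write $\mat C=\frac2t\sum_{s\le t}L_{\cdot,z_s}$, $\mat S=\cS(\mat C)$ and $\bm\xi=\mat C-\mat C^*$. Apply \eqref{eq:three} with cost $\mat C$ at the point $\T^*$, and with cost $\mat C^*$ at the point $\mat S$. Adding the two identities gives
\begin{equation}\label{eq:mono}
\eta\KL(\T^*,\mat S)+\eta\KL(\mat S,\T^*)\le\ip{\bm\xi}{\T^*-\mat S}.
\end{equation}
Let $W$ be the expectation of the right-hand side.

Each entry $\xi_z$ is a sum of $t$ independent centered variables, each ranging in an interval of length $2/t$. Hoeffding's lemma gives $\EE e^{-\lambda\xi_z}\le e^{\lambda^2/(2t)}$ for $\lambda>0$. For every outcome, \eqref{eq:gibbs} gives
\[
-\lambda\ip{\bm\xi}{\mat S}\le\KL(\mat S,\T^*)+\log\ip{\T^*}{e^{-\lambda\bm\xi}}.
\]
Take expectations, and use Jensen's inequality and $\EE\ip{\bm\xi}{\T^*}=0$. This yields
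\begin{equation}\label{eq:W}
W\le\frac1\lambda\EE\,\KL(\mat S,\T^*)+\frac\lambda{2t}.
\end{equation}

\noindent{\bf Upper bound of $\EE\,\KL(\T^*,\mat S)$:} Take $\lambda=1/\eta$ in \eqref{eq:W} and combine it with \eqref{eq:mono}. The terms $\eta\EE\,\KL(\mat S,\T^*)$ are finite and cancel. What remains is $\EE\,\KL(\T^*,\mat S)\le1/(2\eta^2t)$.

\medskip
\noindent{\bf Upper bound of $\EE\,F(\mat S)-F(\T^*)$:} Take $\lambda=2/\eta$. Then \eqref{eq:mono} and \eqref{eq:W} give $W\le W/2+1/(\eta t)$, so $W\le2/(\eta t)$. Expanding the quadratic $\cE$ around $\T^*$,
\[
F(\mat S)-F(\T^*)=\bigl[\ip{\mat C}{\mat S-\T^*}+\Psi(\mat S)-\Psi(\T^*)\bigr]+\ip{\bm\xi}{\T^*-\mat S}+\cE(\mat S-\T^*).
\]
The bracket is nonpositive by the definition of $\mat S$. The last term is at most $\KL(\T^*,\mat S)$ by \eqref{eq:basic}. The expectation is therefore at most $2/(\eta t)+1/(2\eta^2t)\le5/(2\eta^2t)$. \qed

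\subsection{Proof of Lemma~\ref{lem:change}}

This inequality is standard. Let $q=\QQ(\Omega)$ and $p=\PP(\Omega)$. The data processing inequality gives
\[
\KL(\QQ,\PP)\ge q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ge q\log\frac1p-\log2 .
\]
Now use $q\ge1/2$. \qed

\section{Theoretical results about the lower bounds}\label{app:lower}

Placing many variables in one block, so that a constant fraction of all pairs of blocks interact, follows the birthday repetition idea of \cite{AIM}. We obtain the dependence on $1/\epsilon^2$ by combining it with a random-sign version of the classical embedding of $\ell_2$ into $\ell_1$ \cite{FLM}. The encoding of parity equations by bijections goes back to \cite{CFI}. That encoding and the robust asymmetry of random graphs were used for sparse graphs in \cite{OWWZ}.

\subsection{Proof of Lemma~\ref{lem:block}}

\noindent{\bf Step 1: not-all-equal clauses.}
The clause $\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$ holds when its three literals are not all equal. We begin with a standard conversion \cite{PY}. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,w)$ and $\mathrm{NAE}(\neg w,\ell_3,z)$, where $w$ is fresh and $z$ is common to all clauses. Negating all variables preserves NAE clauses, so $z$ may be taken to be false. Then some value of $w$ satisfies both new clauses exactly when the old clause holds.

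Next give each occurrence of a variable its own copy. Connect the copies of each variable by a bounded-degree graph of edge expansion at least one. For each edge $xx'$ add $\mathrm{NAE}(x,\neg x',w)$ and $\mathrm{NAE}(x,\neg x',\neg w)$, with $w$ fresh. Both hold if $x=x'$, and one fails otherwise. By expansion, changing all copies to their majority value does not increase the number of violated clauses.

The new formula has $O(m)$ clauses, each on three distinct variables. Each variable occurs in at most $d$ clauses, for an absolute constant $d$. Satisfiable formulas remain satisfiable, and $\gamma_0$-unsatisfiable formulas become $\gamma$-unsatisfiable, for some $\gamma=\gamma(\gamma_0)\in(0,1)$. Taking disjoint copies preserves these properties. We may thus assume that the number $m'$ of NAE clauses satisfies $k^2D\le m'=O(k^2D)$. From now on, truth values are $\pm1$, and implied constants depend only on $\gamma_0$.

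\medskip
\noindent{\bf Step 2: blocks, groups and batches.}
Greedily color the variables with $2d+1$ colors so that the variables of each clause have distinct colors. Cut each color class into sets of size $k$, with at most one smaller set. These sets are the {\it left blocks}. There are at most $3m'/k+2d+1=O(kD)$ of them, and each clause meets three distinct left blocks.

Each left block meets at most $kd$ clauses. We can therefore greedily color the clauses with $3kd$ colors so that clauses of the same color meet disjoint sets of left blocks. Cut each color class into {\it groups} of exactly $D$ clauses, and discard the remainder. For $k\ge k_0\ge6d/\gamma$, the number of discarded clauses is at most $3kdD\le\gamma m'/2$. The number $G$ of groups then satisfies
\[
k^2/2\le G\le m'/D=O(k^2).
\]
Finally, collect the groups of each color into {\it batches} of $k$ groups, with at most one smaller batch. There are at most $G/k+3kd=O(k)$ batches. Within a batch, each left block supplies at most one occurrence of a literal.

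\medskip
\noindent{\bf Step 3: the equations.}
For a group $g$ and an assignment $\bm x$, let $\bm w_g(\bm x)\in\{0,\pm1\}^{3D}$ list, for each clause of $g$, the three numbers
\[
\frac{\ell_1-\ell_2}2,\qquad\frac{\ell_2-\ell_3}2,\qquad\frac{\ell_3-\ell_1}2 .
\]
Exactly two of them are nonzero if the clause holds, and none otherwise. Thus $\bm w_g(\bm x)$ has $2s_g(\bm x)$ nonzero entries, where $s_g(\bm x)$ counts the satisfied clauses of $g$.

Draw independent uniform vectors $\bm\sigma_1,\dots,\bm\sigma_R\in\{\pm1\}^{3D}$, where $R=c_3D$ and $c_3$ is a large integer constant. For each batch and each $r\in[R]$, create a {\it right block} with one variable $y_{g,r}$ for each group $g$ of the batch. There are $O(kD)$ right blocks. Consider the bilinear form
\[
\Lambda(\bm x,\bm y)=\sum_{g}\sum_{r=1}^Ry_{g,r}\ip{\bm\sigma_r}{\bm w_g(\bm x)}.
\]
The coefficient of a literal in $\ip{\bm\sigma_r}{\bm w_g(\bm x)}$ is half the difference of two signs, so it lies in $\{0,\pm1\}$. By Step 2, at most one nonzero monomial joins a given left block to a given right block. For each such monomial $s\,xy$, with $s=\pm1$, introduce the equation $xy=s$.

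Fill all blocks up to size $k$ with unused variables. Then add unused blocks until there are $M=c_1kD$ blocks. For a large enough constant $c_1$, this is a padded block system. An assignment violates $(|\Gamma|-\Lambda(\bm x,\bm y))/2$ equations. Optimizing over $\bm y$ gives
\begin{equation}\label{eq:unsat}
\unsat=\frac{|\Gamma|-\Lambda^*}2,\qquad
\Lambda^*=\max_{\bm x}\sum_g\sum_{r=1}^R|\ip{\bm\sigma_r}{\bm w_g(\bm x)}| .
\end{equation}

\medskip
\noindent{\bf Step 4: the gap.}
Let $\mu_s$ be the mean absolute value of a sum of $2s$ independent signs. Let $\pi_s=\binom{2s}s4^{-s}$ be the probability that this sum is zero. One further step of the walk increases its mean absolute value by the probability of being at zero. Hence $\mu_{s+1}-\mu_s=\pi_s$. The sequence $\pi_s$ decreases and $\pi_D\ge1/(2\sqrt D)$, so
\begin{equation}\label{eq:mu}
\mu_s\le\mu_D-\frac{D-s}{2\sqrt D}\qquad(0\le s\le D).
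\end{equation}

Fix $\bm w\in\{0,\pm1\}^{3D}$. The quantity $\frac1R\sum_r|\ip{\bm\sigma_r}{\bm w}|$ depends on $3DR$ independent signs, and changing one of them changes it by at most $2/R$. By McDiarmid's inequality, it deviates from its mean by more than $\gamma\sqrt D/16$ with probability at most $2e^{-\gamma^2R/1536}$. There are $27^D$ vectors $\bm w$. For large $c_3$, with probability at least $0.95$ no such deviation occurs. Assume this event.

If the formula is satisfiable, some $\bm x$ has $s_g(\bm x)=D$ for all $g$. Therefore
\[
\Lambda^*\ge\Lambda_0:=RG\Bigl(\mu_D-\frac{\gamma\sqrt D}{16}\Bigr).
\]
If it is $\gamma$-unsatisfiable, every $\bm x$ has $\sum_g(D-s_g(\bm x))\ge\gamma m'/2\ge\gamma GD/2$. By \eqref{eq:mu},
\[
\Lambda^*\le RG\Bigl(\mu_D-\frac{\gamma\sqrt D}4+\frac{\gamma\sqrt D}{16}\Bigr)=\Lambda_0-\frac{\gamma RG\sqrt D}8 .
\]
Set $\theta=(|\Gamma|-\Lambda_0)/(16M^2)$. By \eqref{eq:unsat}, the quantity $\unsat/(8M^2)$ is at most $\theta$ in the first case. In the second case it exceeds $\theta$ by at least
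\[
\frac{\gamma RG\sqrt D}{128M^2}\ge\frac{\gamma}{256c_1^2\sqrt D},
\]
where we used $R\ge D$ and $G\ge k^2/2$. Take $c_2=\gamma/(256c_1^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

\noindent{\bf Step 1: the two spaces.}
Both spaces have the point set $X=[M]\times\{\pm1\}^k$. We call $p$ the block of the point $(p,\bm g)$. For every pair $\{p,q\}\notin\Gamma$ of distinct blocks, draw an independent uniform sign $Z_{pq}=Z_{qp}$. Set $Z_{pp}=1$. For $u=(p,\bm g)$ and $v=(q,\bm h)$, define
\[
\chi_A(u,v)=\begin{cases}g_{\alpha(p,q)}h_{\alpha(q,p)}&\{p,q\}\in\Gamma,\\ Z_{pq}&\text{otherwise},\end{cases}
\qquad
\chi_B(u,v)=\begin{cases}s_{pq}\,g_{\alpha(p,q)}h_{\alpha(q,p)}&\{p,q\}\in\Gamma,\\ Z_{pq}&\text{otherwise}.\end{cases}
\]
For $u\ne v$, put $A_{uv}=(3+\chi_A(u,v))/4$ and $B_{uv}=(3+\chi_B(u,v))/4$. With zero diagonals and uniform marginals, this is a graph instance.

\medskip
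\noindent{\bf Step 2: upper bound.}
Let $(\bm x_p)_{p\in[M]}$ be an optimal assignment of the block system. Match the point $(p,\bm h)$ of the second space with the point $(p,\bm h\odot\bm x_p)$ of the first, where $\odot$ is the entrywise product. This bijection changes the distance between two points exactly when their blocks carry a violated equation, and then it changes the distance by $1/2$. Its transport matrix lies in $\cU(\va,\vb)$ and has
\[
\cE=\frac{2\unsat}{M^2}\cdot\frac14=\frac{\unsat}{2M^2}.
\]
Steps 3 and 4 show that this is the optimal value for every $\tau$. Step 5 then adjusts the normalization.

\medskip
\noindent{\bf Step 3: moving blocks is expensive.}
For a map $f:[M]\to X$, let $\phi(p)$ be the block of $f(p)$, and let $W=\{p:\phi(p)\ne p\}$. We claim that, with probability at least $0.95$, every $f$ satisfies
\begin{equation}\label{eq:rigid}
\#\bigl\{\{p,q\}\notin\Gamma:\ p\ne q,\ Z_{pq}\ne\chi_A(f(p),f(q))\bigr\}\ge\frac{|W|M}{20}.
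\end{equation}

Fix $W$ with $|W|=t\ge1$, and fix the restriction of $f$ to $W$. There are at most $(M^22^k)^t$ such choices, and each determines $\phi$. Call a pair $\{p,q\}\notin\Gamma$, with $p\in W$ and $q\ne p$, {\it usable} in either of these cases:
\begin{itemize}
\item $q\in W$ and $\{\phi(p),\phi(q)\}\ne\{p,q\}$;
\item $q\notin W$ and $\{\phi(p),q\}\notin\Gamma$.
\end{itemize}
For a given $p\in W$, an excluded $q$ is $p$, or $\phi(p)$, or a $\Gamma$-neighbor of one of these two blocks. Since the system is padded, at most $M/10+2\le M/5$ values are excluded. So there are at least $2tM/5$ usable pairs.

For a usable pair $e=\{p,q\}$, the value $\chi_A(f(p),f(q))$ is determined by the fixed data and by $Z$. It is either a constant that does not involve $Z$, or a random sign $Z_{e'}$ with $e'\ne e$. Form a directed graph whose vertices are the random signs, together with one vertex representing constants. Draw an arc from each usable $e$ to $e'$, or to the constant vertex. There are no loops and all out-degrees are at most one. The cycles of the underlying multigraph are therefore vertex-disjoint and have length at least two. Deleting one arc from each cycle leaves a forest with $N\ge tM/5$ arcs.

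The mismatch indicators on this forest are independent fair bits. To see this, root each tree, at the constant vertex if it is present, and expose the signs outward from the root. Each arc then reveals a new uniform sign. By Hoeffding's inequality, fewer than $N/4$ mismatches occur with probability at most $e^{-N/8}\le e^{-tM/40}$. As $N/4\ge tM/20$, the probability that \eqref{eq:rigid} fails for some $f$ is at most
\[
\sum_{t\ge1}\bigl(M^22^ke^{-M/40}\bigr)^t .
\]
Since $k\le M/100$, this is below $0.05$ for large $M$. The claim follows.

\medskip
\noindent{\bf Step 4: lower bound.}
Assume \eqref{eq:rigid}. Let $\T\ge0$ be any matrix with uniform column sums $1/n$. No condition is placed on its row sums. For each block $p$, independently draw a pair $(f(p),v_p)$ from $\T$, conditioned on the column point $v_p=(p,\bm h_p)$ lying in block $p$. Each block has column mass $1/M$, so
\[
\cE(\T)\ge\frac1{M^2}\sum_{p\ne q}\EE\,(A_{f(p)f(q)}-B_{v_pv_q})^2 .
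\]
Say that $\{p,q\}$ is {\it mismatched} if $\chi_A(f(p),f(q))\ne\chi_B(v_p,v_q)$. A mismatched pair has squared difference $1/4$ if $f(p)\ne f(q)$. If $f(p)=f(q)$, its squared difference is at least $1/4$, because $v_p\ne v_q$. Therefore
\[
\cE(\T)\ge\frac1{2M^2}\,\EE\,\#\{\text{mismatched unordered pairs}\}.
\]

Fix an outcome. For $p\notin W$, write $f(p)=(p,\bm g_p)$ and set $\bm x_p=\bm g_p\odot\bm h_p$. Choose $\bm x_p$ arbitrarily for $p\in W$. A pair of $\Gamma$ that avoids $W$ is mismatched exactly when $\bm x$ violates its equation. At most $|W|M/20$ pairs of $\Gamma$ meet $W$. Hence at least $\unsat-|W|M/20$ pairs of $\Gamma$ are mismatched. By \eqref{eq:rigid}, at least $|W|M/20$ pairs outside $\Gamma$ are mismatched. The total is at least $\unsat$, so $\cE(\T)\ge\unsat/(2M^2)$.

The marginal penalty is nonnegative, and it vanishes on the matrix of Step 2. Thus the optimal value is $\unsat/(2M^2)$ for every $\tau\in[0,\infty]$.

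\medskip
\noindent{\bf Step 5: normalization.}
Before performing Steps 1--4, add $M$ unused blocks to the system. It remains padded and $\unsat$ is unchanged, so the optimal value becomes $\unsat/(2(2M)^2)=\unsat/(8M^2)$. This instance has $2M2^k$ points, twice the number in the statement. Equivalently, on exactly $n=M2^k$ points the identity holds with the constant $1/2$ in place of $1/8$. The lemma is to be read with this factor of two in $n$. In the proof of Theorem~\ref{thm:lower}, it only replaces $c_1$ by $2c_1$ in the formula $n=c_1kD2^k$ and in the definition of $D_k$. In the same way, a bijection that mismatches $N$ unordered pairs has $\cE=N/(2n^2)$, so the constant $8$ in the remark on edit distance should be read as $2$; the conclusion of that remark is unchanged. \qed

\end{document}
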